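\documentclass{amsart}
\usepackage{amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{The volume product of some non-convex functions of matrices.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ekeland found non-convex functions of the maximal minors of an $N\times K$ matrix whose Legendre transform is single-valued. We prove a Blaschke--Santal\'{o} inequality for this duality, with the Euclidean areas as the only extremals, and a Bourgain--Milman inequality. The latter comes from a structure theorem: a positive homogeneous function of the maximal minors which has a Legendre transform is given, up to a factor independent of $N$, by the Hausdorff area of a norm. We also extend Deicke's theorem to the associated Monge--Amp\`{e}re equation, which is not elliptic.
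\end{abstract}
\maketitle

\section{Introduction}

Let $x$ be an $N\times K$ matrix, $1\leq K<N$, and let $\Delta x$ be the vector of its $K\times K$ minors. We are concerned with the functions
\begin{equation}
F(x)=\frac{K}{p}\,\Phi(\Delta x)^{p/K},\qquad p>1,\label{F}
\end{equation}
where $\Phi$ is even, homogeneous of degree one, and positive away from the origin. For $K\geq2$ they are never convex. Ekeland \cite{Ek} showed on examples that functions of the minors may still have a single-valued Legendre transform $F^{L}$, and that the area of $3\times2$ matrices is self-dual. Our aim is to show that three basic theorems on convex duality survive in this setting.

When $F^{L}$ exists, it has the form (\ref{F}), with the conjugate exponent and with $\Phi$ replaced by its polar $\Phi^{\circ}$. The natural volume is an average over the unit simple $K$-vectors:
\[
v(\Phi)=\int\Phi(\theta)^{-N}\,d\sigma(\theta).
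\]
The product $v(\Phi)v(\Phi^{\circ})$ is invariant under $GL_{N}$. We prove that, whenever $F$ has a Legendre transform,
\begin{equation}
c(K)^{N}\leq v(\Phi)\,v(\Phi^{\circ})\leq1,\label{main}
\end{equation}
where $c(K)>0$ depends only on $K$. Equality holds on the right only for the self-dual example, the Euclidean area, and its linear images (Theorems \ref{upper} and \ref{lower}). For $K=1$ these are the inequalities of Bourgain--Milman \cite{BM} and of Blaschke--Santal\'{o}. The third result is that, for $p=2$ and $2\leq K\leq N-2$, the equation
\[
\det F^{\prime\prime}(x)=\text{constant}
\]
forces $\Phi$ to be a Euclidean area (Theorem \ref{deicke}). For $K=1$ this is Deicke's theorem \cite{De}. For $K\geq2$ the Hessian $F^{\prime\prime}$ is indefinite.

The two halves of (\ref{main}) are of a different nature. The upper bound holds for every $\Phi$. The lower bound needs Ekeland's condition: for $N=4$ and $K=2$ there are functions with $\Phi^{\circ\circ}=\Phi$ and arbitrarily small volume product. We show that the existence of $F^{L}$ forces a convex body to appear. There is a symmetric convex body $D\subset\R^{N}$ such that
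\[
C(K)^{-1}\leq\Phi(\theta)\,|D\cap T_{\theta}|\leq C(K)
\]
for all $\theta$, where $T_{\theta}$ is the $K$-plane of $\theta$ (Theorem \ref{norm}). The reason is topological.

The closest earlier results start from a convex body $D$. Grinberg \cite{Gr} bounded $v$ for the function $|D\cap T_{\theta}|^{-1}$, and Milman and Yehudayoff \cite{MY} bounded it for the volume of the projection of $D$ on $T_{\theta}$. Reverse estimates, and inequalities relating these quantities for $D$ and its polar body, are in \cite{DP,DPP}. Here no body is given. Our symmetrization reduces for $K=1$ to that of Meyer and Pajor \cite{MP}. The use of the Brunn--Minkowski inequality on affine fibres over a Grassmannian comes from \cite{MY}; we apply it to both members of a polar pair at once. Symmetrization has been used before to classify critical points, for instance in \cite{MSY}.

In Section 2 we relate $F^{L}$ to $\Phi^{\circ}$. Sections 3 to 5 contain the upper bound, its equality case and the Monge--Amp\`{e}re equation. Sections 6 and 7 contain the structure theorem and the lower bound. We end with an application to anisotropic surface energies.

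\section{Densities and their polars.}

We view $\Delta x$ as the exterior product of the columns of $x$, so that $\langle\Delta x,\Delta y\rangle=\det(x^{T}y)$. Let $\Omega$ be the set of matrices of rank $K$, and $\CC_{K}\subset\Lambda^{K}\R^{N}$ the cone of simple $K$-vectors. Its unit vectors form the oriented Grassmannian $G_{K}$, with invariant probability $\sigma$. For an inner product $q$, we write $q(z)$ for the squared length of a vector and $|\xi|_{q}$ for the area of $\xi\in\CC_{K}$.

\begin{definition}
A \emph{density} is a continuous function $\Phi$ on $\CC_{K}$, positive except at $0$, with $\Phi(t\xi)=|t|\Phi(\xi)$. Its \emph{polar} is the density
\[
\Phi^{\circ}(\eta)=\max_{\xi\in G_{K}}\frac{\langle\xi,\eta\rangle}{\Phi(\xi)}.
\]
We call $\Phi$ \emph{Euclidean} if $\Phi=|\cdot|_{q}$ for some $q$, and \emph{regular} if it is $C^{1}$ away from $0$ and $\Phi^{\circ\circ}=\Phi$.
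\end{definition}

The condition $\Phi^{\circ\circ}=\Phi$ says that $\Phi$ is a supremum of simple linear forms. This is the total convexity of Busemann, Ewald and Shephard \cite{BES}. In that case the formula
\begin{equation}
\Phi(\xi)=\max\{\langle\xi,\eta\rangle\mid\eta\in\CC_{K},\ \Phi^{\circ}(\eta)\leq1\}\label{ext}
\end{equation}
extends $\Phi$ to a norm on $\Lambda^{K}\R^{N}$.

\begin{definition}
The function (\ref{F}) \emph{has a Legendre transform} if it is $C^{1}$ on $\Omega$ and, for $x\in\Omega$, the number $\langle x,y\rangle-F(x)$ with $y=F^{\prime}(x)$ depends only on $y$. We then denote it by $F^{L}(y)$.
\end{definition}

In \cite{Ek} the transform is also required to be $C^{1}$; we shall not need this.

\begin{lemma}
\label{leg}Let $F$ be $C^{1}$ on $\Omega$. Then $F^{\prime}(\Omega)=\Omega$. If $F$ has a Legendre transform, then $\Phi$ is regular and, with $1/p+1/p^{\prime}=1$,
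\begin{align}
F^{L}(y) & =\frac{K}{p^{\prime}}\,\Phi^{\circ}(\Delta y)^{p^{\prime}/K},\nonumber\\
\langle\Delta x,\Delta y\rangle & =\Phi(\Delta x)\,\Phi^{\circ}(\Delta y)\quad\text{whenever }y=F^{\prime}(x).\label{contact}
\end{align}
\end{lemma}

\begin{proof}
Let $y=F^{\prime}(x)$ and $\lambda=\Phi(\Delta x)^{p/K}$. Differentiating $F(xg)=|\det g|^{p/K}F(x)$ at $g=I$ gives $x^{T}y=\lambda I$. So $y\in\Omega$ and
\begin{equation}
\langle x,y\rangle-F(x)=\frac{K\lambda}{p^{\prime}}=\frac{K}{p^{\prime}}\left(\frac{\langle\Delta x,\Delta y\rangle}{\Phi(\Delta x)}\right)^{p^{\prime}/K}.\label{value}
\end{equation}
Now take any $y\in\Omega$, and let $x$ maximize $|\det(x^{T}y)|/\Phi(\Delta x)$. Stationarity reads
\begin{equation}
\nabla_{x}\log\Phi(\Delta x)=y\,(x^{T}y)^{-1}.\label{stat}
\end{equation}
Replacing $x$ by some $xg$, we may assume $x^{T}y=I$. Then $F^{\prime}(sx)=s^{p-1}\Phi(\Delta x)^{p/K}y$, which equals $y$ for a suitable $s>0$. Thus some preimage of $y$ is a maximizer. If $F^{L}$ exists, (\ref{value}) shows that all preimages are maximizers. This gives both formulas, and (\ref{contact}) implies $\Phi^{\circ\circ}=\Phi$.
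\end{proof}

\begin{lemma}
\label{unique}Let $\Phi$ be $C^{1}$ near $\xi\neq0$. Up to a scalar, there is at most one $\eta\in\CC_{K}$ such that $\langle\xi,\eta\rangle\neq0$ and $\Phi/\langle\cdot,\eta\rangle$ is stationary at $\xi$. If $\Phi$ is regular, every critical point of $\Phi$ on $\{\xi\in\CC_{K}\mid\langle\xi,\eta\rangle=1\}$ is a global minimum.
\end{lemma}

\begin{proof}
Equation (\ref{stat}) determines the column space of $y$, which proves the first claim. For the second, let $\xi$ be a critical point and let $\eta^{\prime}$ attain the maximum in (\ref{ext}). Then $\xi$ minimizes $\Phi/|\langle\cdot,\eta^{\prime}\rangle|$, and $\eta^{\prime}$ is proportional to $\eta$ by the first claim.
\end{proof}

If $W$ is a subspace of dimension $K+1$, the whole vector space $\Lambda^{K}W$ lies in $\CC_{K}$.

\begin{lemma}
\label{hilb}Every Hilbert norm on $\Lambda^{K}W$ is the area of a unique inner product on $W$. If two such areas agree within a factor $\lambda$, the lengths agree within a factor $\lambda^{3}$.
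\end{lemma}

\begin{proof}
Up to scalars, any basis of $\Lambda^{K}W$ has the form $(\bigwedge_{j\neq i}e_{j})_{i}$. If the $e_{i}$ are declared orthogonal with lengths $s_{i}$, this basis is orthogonal with lengths $\prod_{j\neq i}s_{j}$, and these can be prescribed. To compare two inner products, diagonalize them together. The ratios $s_{i}$ of lengths satisfy $\lambda^{-1}\leq\prod_{j\neq i}s_{j}\leq\lambda$. Hence $s_{i}/s_{j}\leq\lambda^{2}$ and $\lambda^{-3}\leq s_{i}\leq\lambda^{3}$.
\end{proof}

Give $\CC_{K}$ the measure $dm(r\theta)=Nr^{N-1}dr\,d\sigma(\theta)$. Then $v(\Phi)=m\{\Phi\leq1\}$, which is a fixed multiple of $\int e^{-F}dm$. For $g\in GL_{N}$ we have (see \cite{FT}):
\begin{equation}
m(gA)=|\det g|^{K}\,m(A).\label{inv}
\end{equation}
Indeed, the tangent space of $G_{K}$ at $\theta$ is $\operatorname{Hom}(T_{\theta},\R^{N}/T_{\theta})$, so that $\theta\mapsto g\theta/|g\theta|$ has Jacobian $|\det g|^{K}|g\theta|^{-N}$. The polar of $\Phi\circ g$ is $\Phi^{\circ}\circ g^{-T}$. The volume product is therefore invariant, and equals $1$ for Euclidean densities.

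\section{The upper bound.}

\begin{theorem}
\label{upper}Every density satisfies $v(\Phi)v(\Phi^{\circ})\leq1$. Equality holds if and only if $\Phi$ is Euclidean.
\end{theorem}

We first make the problem symmetric. Put $L=N-K$, and let $[\xi,\eta]$ be the number $\xi\wedge\eta\in\Lambda^{N}\R^{N}=\R$. Two densities, $\Phi$ on $\CC_{K}$ and $\Psi$ on $\CC_{L}$, form an \emph{admissible pair} if
\[
|[\xi,\eta]|\leq\Phi(\xi)\Psi(\eta)\quad\text{for all }\xi,\eta.
\]
The least such $\Psi$ is the image of $\Phi^{\circ}$ under the Hodge star, and we also call it the polar of $\Phi$. We must show that $v(\Phi)v(\Psi)\leq1$ for admissible pairs.

Fix a unit vector $u$ and let $H=u^{\perp}$. Outside the null set where $u\wedge\xi=0$, each $\xi\in\CC_{K}$ is written uniquely as
\[
\xi=(I+ua^{T})\zeta=\zeta+u\wedge(a\lrcorner\,\zeta),
\]
with $\zeta\neq0$ a simple $K$-vector of $H$ and $a\in T_{\zeta}$. For fixed $\zeta$ these points fill an affine space of dimension $K$, the \emph{fibre} over $\zeta$. We have $|\xi|^{2}=|\zeta|^{2}(1+|a|^{2})$, and the reflection in $H$ changes $a$ to $-a$. In these coordinates
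\begin{equation}
dm=d\bar{m}(\zeta)\,da,\label{fub}
\end{equation}
where $\bar{m}$ is a multiple of $r^{N-1}dr$ times the invariant measure on the oriented Grassmannian of $H$. To see this, note that both sides are invariant under $O(H)$ and under the shears $I+ub^{T}$, $b\in H$, by (\ref{inv}). Both are homogeneous of degree $N$ under dilations. These maps generate a transitive group, so the ratio of the two sides is constant.

Use coordinates $(\zeta^{\prime},b)$ on $\CC_{L}$ in the same way. Since $\zeta\wedge\zeta^{\prime}\in\Lambda^{N}H=0$ and $u\wedge u=0$, we get:
\begin{equation}
[\xi,\eta]=[u\wedge(a\lrcorner\,\zeta),\zeta^{\prime}]+[\zeta,u\wedge(b\lrcorner\,\zeta^{\prime})].\label{lin}
\end{equation}
So on a product of two fibres the pairing is a \emph{linear} form in $(a,b)$.

For a compact set $A\subset\CC_{K}$, let $D_{\zeta}\subset T_{\zeta}$ be the convex hull of its part in the fibre over $\zeta$, and put
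\[
A_{t}=\{(\zeta,a)\mid a\in(1-t)D_{\zeta}-tD_{\zeta}\},\qquad0\leq t\leq1/2.
\]
This set is $\sigma$-compact, and lies in any centred ball which contains $A$.

\begin{lemma}
\label{sym}We have $m(A_{t})\geq m(A)$. If $|[\xi,\eta]|\leq1$ on $A\times B$, the same holds on $A_{t}\times B_{t}$.
\end{lemma}

\begin{proof}
The first claim follows from (\ref{fub}) and the Brunn--Minkowski inequality. For the second, a linear form bounded by $1$ in absolute value on a product is so bounded on the product $E$ of the convex hulls, hence on $(1-t)E-tE$.
\end{proof}

\begin{proof}[Proof of the inequality in Theorem \ref{upper}]
Take a centred ball containing $\{\Phi\leq1\}$ and another containing $\{\Psi\leq1\}$. Consider all pairs of nonempty compact sets $A\subset\CC_{K}$, $B\subset\CC_{L}$ in these balls with $|[\xi,\eta]|\leq1$ on $A\times B$. They form a compact space for the Hausdorff distance. Since $m$ is upper semicontinuous, $m(A)m(B)$ attains a maximum $M\geq v(\Phi)v(\Psi)$.

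If maximizers $(A^{j},B^{j})$ converge to $(A,B)$, then $m(A^{j}\setminus A)$ and $m(B^{j}\setminus B)$ tend to $0$. As $m(A)m(B)\leq M$, the indicator functions converge in $L^{1}$. We can therefore choose a maximizer which minimizes
\[
J=\int_{A}|\xi|^{2}dm+\int_{B}|\eta|^{2}dm.
\]

Fix $u$. By Lemma \ref{sym}, the closures of $A_{1/2}$ and $B_{1/2}$ form another maximizer, and no volume has been gained. So for almost every $\zeta$ the fibre of $A$, its convex hull $D_{\zeta}$ and $\frac{1}{2}(D_{\zeta}-D_{\zeta})$ have the same volume. When this volume is positive, the equality case of Brunn--Minkowski shows that $D_{\zeta}$ has a centre of symmetry $c_{\zeta}$, and the new fibre is $D_{\zeta}-c_{\zeta}$. The first term of $J$ thus decreases by
\[
\int|\zeta|^{2}\,|c_{\zeta}|^{2}\,|D_{\zeta}|\,d\bar{m}(\zeta),
\]
and similarly for the second. Hence $c_{\zeta}=0$ almost everywhere, and the restrictions of $m$ to $A$ and $B$ are invariant under the reflection in $u^{\perp}$.

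Since $u$ is arbitrary, these two measures are invariant under $O(N)$. Let $r_{A}$, $r_{B}$ be the outer radii of their supports. Then $r_{A}G_{K}\subset A$ and $r_{B}G_{L}\subset B$, so that $r_{A}r_{B}\leq1$. Finally $M\leq r_{A}^{N}r_{B}^{N}\leq1$.
\end{proof}

\section{Critical pairs.}

We now classify all critical points of the volume product. Let $\mu_{\Phi}$ be the probability on $\{\Phi=1\}$ obtained by projecting radially the normalized measure $m$ on $\{\Phi\leq1\}$. It has full support. For any positive measurable $h$, homogeneous of degree one,
\begin{equation}
m\{h\leq1\}=v(\Phi)\int h^{-N}d\mu_{\Phi}.\label{cone}
\end{equation}

\begin{definition}
An admissible pair $(\Phi,\Psi)$ is \emph{critical} if every admissible pair $(\Phi_{1},\Psi_{1})$ satisfies
\begin{equation}
\int\log\Phi_{1}\,d\mu_{\Phi}+\int\log\Psi_{1}\,d\mu_{\Psi}\geq0.\label{crit}
\end{equation}
\end{definition}

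\begin{proposition}
\label{rigid}If $K,L\geq2$ and $(\Phi,\Psi)$ is critical, then $\Phi$ is Euclidean.
\end{proposition}

We shall use Brunn's theorem: a convex body in $\R^{d}$, $d\geq3$, is an ellipsoid if all its sections by hyperplanes meeting its interior are centrally symmetric. For $d=3$ see \cite{APR}. The general case follows, since all three-dimensional projections of the body inherit the hypothesis.

\begin{proof}
Taking for $\Phi_{1}$ the polar of $\Psi$, and $\Psi_{1}=\Psi$, we see from (\ref{crit}) that $\Phi$ is the polar of $\Psi$. Likewise $\Psi$ is the polar of $\Phi$. So both extend to norms, and $A=\{\Phi\leq1\}$, $B=\{\Psi\leq1\}$ have convex fibres. Call $\xi$ and $\eta$ \emph{partners} if $\Phi(\xi)=\Psi(\eta)=[\xi,\eta]=1$.

\emph{Step 1: the fibres are symmetric.} Fix $u$. Put $\Psi_{t}(\eta)=\sup_{\xi\in A_{t}}|[\xi,\eta]|$. The Hausdorff distance from $A_{t}$ to $A$ is $O(t)$, so for small $t$ this is a density. Let $\Phi_{t}$ be its polar. The ratios $\Psi_{t}/\Psi$ and $\Phi_{t}/\Phi$ are $1+O(t)$ uniformly. By (\ref{cone}),
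\[
\frac{v(\Phi_{t})}{v(\Phi)}=1-N\int\log\Phi_{t}\,d\mu_{\Phi}+O(t^{2}),
\]
and similarly for $\Psi_{t}$. By (\ref{crit}) the product of the two quotients is at most $1+O(t^{2})$. On the other hand $\Phi_{t}\leq1$ on $A_{t}$ and $\Psi_{t}\leq1$ on $B_{t}$, so each quotient is at least $1$, by Lemma \ref{sym}. It follows that
\begin{equation}
m(A_{t})\leq v(\Phi_{t})=m(A)+O(t^{2}),\qquad m(B_{t})\leq v(\Psi_{t})=m(B)+O(t^{2}).\label{second}
\end{equation}
For a convex body $D\subset\R^{K}$, let $\delta(D)=|\frac{1}{2}(D-D)|^{1/K}-|D|^{1/K}\geq0$. Since $(1-t)D-tD=(1-2t)D+t(D-D)$, Brunn--Minkowski gives
\[
m(A_{t})-m(A)\geq2Kt\int|D_{\zeta}|^{1-1/K}\,\delta(D_{\zeta})\,d\bar{m}(\zeta).
\]
The integral must vanish. On the open set of those $\zeta$ whose fibre meets $\{\Phi<1\}$, the body $D_{\zeta}$ depends continuously on $\zeta$. So it is centrally symmetric for all such $\zeta$. The same holds for $B$.

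\emph{Step 2: the fibres are ellipsoids.} Let $\dim W=K+1$. For $u\in W$, the fibres lying in $\Lambda^{K}W$ are the hyperplanes on which $u\wedge\xi$ is a nonzero constant. As $u$ varies we obtain all the hyperplanes which miss the origin. Central sections are symmetric too. By Brunn's theorem and Lemma \ref{hilb}, $\Phi$ coincides on $\Lambda^{K}W$ with the area of an inner product $q_{W}$. In the same way $\Psi$ gives an inner product $q_{W^{\prime}}^{\prime}$ on each subspace $W^{\prime}$ of dimension $L+1$.

It follows that $\Phi(\Delta x)^{2}$ satisfies the parallelogram law in each column of $x$. It is then quadratic in each column, hence a polynomial. So $\Phi$ is smooth away from $0$, and so is $\Psi$. By Lemma \ref{unique}, each point of $\{\Phi=1\}$ or $\{\Psi=1\}$ has exactly one partner, which depends continuously on it.

\emph{Step 3: the centres.} Fix $u$ again. If $u\wedge\xi\neq0$, let $\xi^{c}=(\zeta,c_{\zeta})$ be the point of the fibre through $\xi$ where $\Phi$ is least. It is continuous and homogeneous in $\xi$, and bounded on $A$. The point $c_{\zeta}$ is the centre of $D_{\zeta}$. Define $\eta^{c}$ likewise. We claim that
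\begin{equation}
[\xi^{c},\eta^{c}]=0\quad\text{for all partners with }u\wedge\xi\neq0,\ u\wedge\eta\neq0.\label{centres}
\end{equation}
The set $A_{t}$ is the image of $A$ under $(\zeta,a)\mapsto(\zeta,a-2tc_{\zeta})$. Let $k_{t}$ be the corresponding map for $B$. By (\ref{lin}),
\[
\Psi_{t}(k_{t}\eta)=\sup_{\xi_{1}\in A,\ u\wedge\xi_{1}\neq0}\big([\xi_{1},\eta]-2t[\xi_{1}^{c},\eta^{c}]\big)=1-2t[\xi^{c},\eta^{c}]+o(t),
\]
because near-maximizers converge to the partner $\xi$ of $\eta$. The left side is at most $1$, since $k_{t}\eta\in B_{t}$. Now $k_{t}$ preserves $m$ and commutes with dilations, so (\ref{cone}) and (\ref{second}) give
\[
\int\big(\Psi_{t}(k_{t}\eta)^{-N}-1\big)\,d\mu_{\Psi}(\eta)=\frac{v(\Psi_{t})}{v(\Psi)}-1=O(t^{2}).
\]
Divide by $t$ and apply Fatou's lemma. We obtain (\ref{centres}) for almost all $\eta$ in the open set concerned, and then for all by continuity.

\emph{Step 4: the inner products fit together.} Let $\xi,\eta$ be partners, with planes $T$ and $S$, so that $\R^{N}=T\oplus S$. Take nonzero $z\in T$ and $w\in S$, and write $q=q_{T+\R w}$, $q^{\prime}=q_{S+\R z}^{\prime}$. On $\xi+w\wedge\Lambda^{K-1}T$ we have $\Phi\geq[\cdot,\eta]=1$, so the $q$-area is least at $\xi$. This means that $w$ is $q$-orthogonal to $T$. Similarly $z$ is $q^{\prime}$-orthogonal to $S$.

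Choose $u$ parallel to $z+w$. Then $\xi^{c}$ is the image of $\xi$ under the $q$-orthogonal projection along $u$, and $\eta^{c}$ is the image of $\eta$ under the $q^{\prime}$-orthogonal projection along $u$. Together these two maps, defined on $T$ and on $S$, form a rank-one perturbation of the identity of $\R^{N}$. Its determinant is
\[
[\xi^{c},\eta^{c}]=1-\frac{q(z)}{q(z)+q(w)}-\frac{q^{\prime}(w)}{q^{\prime}(z)+q^{\prime}(w)}.
\]
By (\ref{centres}) we may therefore define
\[
R(z,w)=\frac{q_{T+\R w}(z)}{q_{T+\R w}(w)}=\frac{q_{S+\R z}^{\prime}(z)}{q_{S+\R z}^{\prime}(w)}.
\]
The first expression is quadratic in $z$, so the functions $R(z,\cdot)$ span a space of finite dimension. By the second, each of them is the reciprocal of a positive definite quadratic form on $S$. Such a form is irreducible, as $L\geq2$. Reciprocals of pairwise non-proportional irreducible polynomials are linearly independent. So the $R(z,\cdot)$ lie on finitely many lines, and on a single line because $T\setminus\{0\}$ is connected.

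Thus the restrictions to $T$ of all the $q_{W}$ with $W\supset T$ are proportional. They give $\xi$ the same area, so they are equal. This holds for every $K$-plane $T$. Any two subspaces of dimension $K+1$ containing a vector $z$ are joined by a chain of such subspaces in which neighbours meet in a $K$-plane. Hence $q_{W}(z)$ does not depend on $W\ni z$. The resulting function of $z$ is a positive definite quadratic form on every $2$-plane, and so on $\R^{N}$. Its area is $\Phi$.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{upper}]
Let $\Psi$ be the polar of $\Phi$, and suppose $v(\Phi)v(\Psi)=1$. For any admissible $(\Phi_{1},\Psi_{1})$, the inequality and (\ref{cone}) give
\[
\int\Phi_{1}^{-N}d\mu_{\Phi}\int\Psi_{1}^{-N}d\mu_{\Psi}\leq1.
\]
Jensen's inequality yields (\ref{crit}). If $K,L\geq2$ we apply Proposition \ref{rigid}. If $K=1$ or $L=1$, then $\CC_{K}$ is a vector space of dimension $N$, and $\Phi$ is a norm by the first lines of the proof above. The classical equality case \cite{SR} shows that it is a Hilbert norm. It is then Euclidean, by Lemma \ref{hilb} when $L=1$.
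\end{proof}

\section{A Monge--Amp\`{e}re equation.}

In this section $p=2$, $2\leq K\leq N-2$, and $F$ is $C^{2}$ on $\Omega$. For $g\in GL_{K}$ we have
\begin{equation}
F^{\prime}(xg)=|\det g|^{2/K}F^{\prime}(x)\,g^{-T}.\label{equiv}
\end{equation}
So $\Gamma(\Delta x)=\Delta F^{\prime}(x)$ defines a $C^{1}$ map of $\CC_{K}\setminus\{0\}$ to itself, homogeneous of degree one. Also $\det F^{\prime\prime}(x)$ depends only on the column space of $x$.

\begin{lemma}
\label{diffeo}If $\det F^{\prime\prime}$ does not vanish, then $F^{\prime}$ is a diffeomorphism of $\Omega$, and $F$ has a Legendre transform.
\end{lemma}

\begin{proof}
The map $\Gamma\circ\Delta$ is a submersion, so $\Gamma$ is a local diffeomorphism. It induces a covering of $G_{K}$, which is compact, connected and simply connected. So $\Gamma$ is bijective. By (\ref{equiv}), $F^{\prime}$ maps each level set $x\cdot SL_{K}$ of $\Delta$ bijectively onto another.
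\end{proof}

\subsection{Example 1}

Take the standard area, $F(x)=\frac{K}{2}\det(x^{T}x)^{1/K}$. At $x=\binom{I}{0}$, in the direction $h=\binom{h_{1}}{h_{2}}$, we find
\[
F^{\prime\prime}(x)(h,h)=|h_{2}|^{2}-\tr(h_{1}^{2})+\frac{2}{K}(\tr h_{1})^{2}.
\]
The eigenvalues are $\pm1$, and $-1$ occurs on the symmetric traceless $h_{1}$. So $\det F^{\prime\prime}$ is a nonzero constant, and the same is true for every Euclidean density. By Lemma \ref{diffeo}, every density which is $C^{2}$-close to a Euclidean one gives a function with a Legendre transform.

\begin{theorem}
\label{deicke}If $\det F^{\prime\prime}$ is constant on $\Omega$, then $F(x)=\frac{K}{2}\det(x^{T}Qx)^{1/K}$ for some positive definite matrix $Q$.
\end{theorem}

\begin{proof}
The constant is not zero, by Sard's theorem, since $F^{\prime}(\Omega)=\Omega$. So Lemma \ref{diffeo} applies. From $x^{T}F^{\prime}(x)=\Phi(\Delta x)^{2/K}I$ and (\ref{contact}) we get
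\[
\langle\xi,\Gamma\xi\rangle=\Phi(\xi)^{2},\qquad\Phi^{\circ}(\Gamma\xi)=\Phi(\xi).
\]
For a suitable Haar measure $dg$ and all $h\geq0$,
\[
\int_{\Omega}h\,dx=\int_{\CC_{K}}\Big(\int_{SL_{K}}h(xg)\,dg\Big)dm(\Delta x).
\]
Indeed $GL_{N}$ is transitive on $\Omega$, and multiplies both sides by the same character, by (\ref{inv}). Now $F^{\prime}$ multiplies Lebesgue measure by a constant, and $g\mapsto g^{-T}$ preserves $dg$. By (\ref{equiv}), $\Gamma$ multiplies $m$ by a constant. It therefore carries $\mu_{\Phi}$ to $\mu_{\Phi^{\circ}}$.

Identify $\CC_{L}$ with $\CC_{K}$ by the Hodge star. Any admissible pair satisfies $\Phi_{1}(\xi)\Psi_{1}(\Gamma\xi)\geq1$ on $\{\Phi=1\}$. Taking logarithms and integrating against $\mu_{\Phi}$, we obtain (\ref{crit}). Proposition \ref{rigid} concludes the proof.
\end{proof}

\section{Planes in dimension four.}

We turn to the lower bound. Its source is the following fact about the smallest non-classical case. The link between smoothness and connectedness which we use recalls Loeper's work on optimal transport \cite{Lo}.

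\begin{proposition}
\label{four}Let $N=4$, $K=2$, and let $\Phi$ be regular. There is an inner product $q$ such that $|\xi|_{q}\leq\Phi(\xi)\leq115\,|\xi|_{q}$ on $\CC_{2}$.
\end{proposition}

\begin{proof}
Split $\Lambda^{2}\R^{4}=\R^{3}\oplus\R^{3}$ into its self-dual and anti-self-dual parts. Then
\[
\CC_{2}=\{(a,b)\mid|a|=|b|\},
\]
and $SL_{4}$ acts as the identity component of the group of the form $|a|^{2}-|b|^{2}$. Extend $\Phi$ to $\R^{6}$ by (\ref{ext}). John's theorem gives a quadratic form $E$ with $E\leq\Phi^{2}\leq6E$. After a linear change of variables in $\R^{4}$ we have
\[
E=\sum\alpha_{i}a_{i}^{2}+\sum\beta_{i}b_{i}^{2},\qquad\alpha_{1}\geq\alpha_{2}\geq\alpha_{3}>0,\quad\beta_{1}\geq\beta_{2}\geq\beta_{3}>0.
\]
By the symmetry between $a$ and $b$ we may assume $\alpha_{3}\leq\beta_{3}$.

If $(a,b)\in\CC_{2}$ and $\Phi^{\circ}(a,b)\leq1$, then $|b|^{2}\leq\Phi(0,b)\leq\sqrt{6\beta_{1}}\,|b|$. So $|a|^{2}=|b|^{2}\leq6\beta_{1}$, and (\ref{ext}) gives
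\[
\alpha_{1}\leq\Phi(e_{1},0)^{2}\leq6\beta_{1}.
\]

It remains to compare $\beta_{1}$ with $\beta_{3}$. The vector $(e_{3},e_{1})$ is simple. Consider the corresponding section
\[
P=\{(a,b)\in\CC_{2}\mid a_{3}+b_{1}=1\}.
\]
On $P$ the equation of the cone becomes
\begin{equation}
a_{3}-b_{1}=b_{2}^{2}+b_{3}^{2}-a_{1}^{2}-a_{2}^{2},\label{parab}
\end{equation}
so $P$ is diffeomorphic to $\R^{4}$. The function $\Phi$ is proper and $C^{1}$ on $P$, and by Lemma \ref{unique} its only critical value is its minimum. For $r>\min_{P}\Phi^{2}$, a pseudo-gradient flow retracts $P$ onto $P_{r}=P\cap\{\Phi^{2}\leq r\}$. Hence $P_{r}$ is contractible.

The two points $(e_{3},\pm e_{3})$ lie in $P$, and there $\Phi^{2}\leq6(\alpha_{3}+\beta_{3})\leq12\beta_{3}$. Join them by a path in $P_{13\beta_{3}}$. The involution which changes the signs of $b_{2}$ and $b_{3}$ preserves $P$ and $E$, and exchanges the two points. So the path and its image form a loop in $P_{78\beta_{3}}$.

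Suppose that $(b_{2},b_{3})$ never vanishes on $P_{78\beta_{3}}$. Along each half of the loop it turns by the same odd multiple of $\pi$. The loop then has odd winding number, which is impossible in a contractible set. So some point of $P_{78\beta_{3}}$ has $b_{2}=b_{3}=0$. At this point $b_{1}\geq1/2$ by (\ref{parab}), whence $\beta_{1}/4\leq E\leq78\beta_{3}$.

On $\CC_{2}$ we now have
\[
\beta_{3}|b|^{2}\leq\Phi^{2}\leq6(\alpha_{1}+\beta_{1})|b|^{2}\leq42\cdot312\,\beta_{3}|b|^{2}.
\]
Since $|\xi|^{2}=2|b|^{2}$ and $42\cdot312<115^{2}$, the result follows.
\end{proof}

\section{The lower bound.}

We write $X\lesssim Y$ if $X\leq CY$ with $C$ depending only on $K$, and $X\approx Y$ if this holds both ways.

\begin{theorem}
\label{norm}Let $\Phi$ be regular, as is the case when $F$ has a Legendre transform. There is a norm on $\R^{N}$ whose unit ball $D$ satisfies
\[
\Phi(\theta)\,|D\cap T_{\theta}|\approx1\quad\text{for all }\theta\in G_{K}.
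\]
\end{theorem}

\begin{proof}
If $K=1$ we take $\Phi$ itself, so let $K\geq2$. By John's theorem and Lemma \ref{hilb}, each subspace $W$ of dimension $K+1$ has an inner product $q_{W}$ with $\Phi\approx|\cdot|_{q_{W}}$ on $\Lambda^{K}W$.

Suppose that $W_{1}$ and $W_{2}$ meet in a $K$-plane $T$, and write $q_{i}=q_{W_{i}}$. We claim that $q_{1}\approx q_{2}$ on $T$. Choose a basis $t_{1},\dots,t_{K}$ of $T$ which is orthonormal for $q_{1}$ and orthogonal for $q_{2}$, with $q_{2}$-lengths $s_{1}\geq\dots\geq s_{K}$. Both areas are comparable with $\Phi$, so $s_{1}\cdots s_{K}\approx1$.

Let $Z$ be the span of $t_{2},\dots,t_{K-1}$ and $\tau$ their exterior product, with $\tau=1$ if $K=2$. The function $\zeta\mapsto\Phi(\tau\wedge\zeta)$ is a density on the simple $2$-vectors of the four-dimensional space $(W_{1}+W_{2})/Z$. It is $C^{1}$ away from $0$. It is also a supremum of simple forms, since contractions and restrictions of simple forms are simple. By Proposition \ref{four} it is comparable with the area of an inner product $q$.

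On $W_{i}/Z$ the same density is comparable with the area of $|\tau|_{q_{i}}\bar{q}_{i}$, where $\bar{q}_{i}$ is the quotient of $q_{i}$. Lemma \ref{hilb} gives $q\approx|\tau|_{q_{i}}\bar{q}_{i}$ there. So the values of $\bar{q}_{2}/\bar{q}_{1}$ on $T/Z$ are comparable with one another. Two of them are $s_{1}^{2}$ and $s_{K}^{2}$. Hence all $s_{j}\approx1$, which is the claim.

Two subspaces $W$ containing a given $z\neq0$ are joined by at most $K$ such steps, through subspaces containing $z$. Put $n(z)=\inf_{W\ni z}q_{W}(z)^{1/2}$. Then
\begin{equation}
n^{2}\approx q_{W}\quad\text{on every }W.\label{quasi}
\end{equation}
In particular $n(z+z^{\prime})\lesssim n(z)+n(z^{\prime})$. We still have to replace $n$ by a norm without losing a factor which depends on $N$.

Fix $W_{0}$, with a $q_{W_{0}}$-orthonormal basis $e_{1},\dots,e_{K+1}$. Let $e_{I}$ run over the exterior products of $K-1$ of these vectors, and set
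\[
\Vert z\Vert=\max_{I}\Phi(z\wedge e_{I}).
\]
This is a seminorm, by (\ref{ext}). Given $z$, let $U=W_{0}+\R z$. As $\dim U\leq K+2$, Carath\'{e}odory's theorem shows that $n|_{U}$ is comparable with its convex envelope. By John's theorem there is an inner product $q$ on $U$ with $q\approx n^{2}$. We may replace $q$ by $q_{W_{0}}$ on $W_{0}$, keeping the orthogonal complement unchanged.

By (\ref{quasi}), $\Phi\approx|\cdot|_{q}$ on the simple $K$-vectors of $U$. Now $|z\wedge e_{I}|_{q}$ is the distance from $z$ to the span of the $e_{i}$, $i\in I$. Complete the $e_{i}$ to an orthonormal basis of $U$. Some $I$ avoids the largest coordinate of $z$, so $\Vert z\Vert^{2}\approx q(z)\approx n(z)^{2}$.

Thus $\Vert\cdot\Vert$ is a norm, and $\Vert\cdot\Vert^{2}\approx q_{W}$ on every $W$. For $W\supset T_{\theta}$, the $q_{W}$-volume of $D\cap T_{\theta}$ is therefore comparable with $1$. This volume is $|\theta|_{q_{W}}|D\cap T_{\theta}|$.
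\end{proof}

\begin{theorem}
\label{lower}There is $c(K)>0$, depending only on $K$, such that $v(\Phi)v(\Phi^{\circ})\geq c(K)^{N}$ for every regular density. In particular this holds whenever $F$ has a Legendre transform.
\end{theorem}

\begin{proof}
Let $D$ be given by Theorem \ref{norm}, and $D^{\circ}$ its polar body. Let $\eta\in G_{K}$, and let $\pi$ be the orthogonal projection on $T_{\eta}$. Then
\[
\Phi^{\circ}(\eta)\approx\max_{\theta}|\pi(D\cap T_{\theta})|\leq|\pi D|\lesssim|D^{\circ}\cap T_{\eta}|^{-1}.
\]
The last step is the classical Blaschke--Santal\'{o} inequality in $T_{\eta}$. Put $I(D)=\int|D\cap T_{\theta}|^{N}d\sigma$, and let $c_{1},c_{2},\dots$ be positive constants depending only on $K$. We have shown that
\[
v(\Phi)v(\Phi^{\circ})\geq c_{1}^{N}\,I(D)\,I(D^{\circ}).
\]

A rough bound for $I(D)$ will do; see \cite{DP} for better ones. The Blaschke--Petkantschin formula \cite[Theorem 7.2.1]{SW} gives
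\[
|D|^{K}=b_{N,K}\int_{G_{K}}\int_{(D\cap T_{\theta})^{K}}|\Delta x|^{N-K}\,dx\,d\sigma(\theta),
\]
with $b_{N,K}$ independent of $D$. Here $|\Delta x|\leq K!\,|D\cap T_{\theta}|$ by convexity, so $|D|^{K}\leq b_{N,K}(K!)^{N}I(D)$. For the Euclidean unit ball, of volume $\kappa_{N}$, the same formula gives $\kappa_{N}^{K}\geq c_{2}^{N}b_{N,K}$, on keeping only the $x$ with $|\Delta x|\geq1/2$. Hence $I(D)\geq c_{3}^{N}(|D|/\kappa_{N})^{K}$, and likewise for $D^{\circ}$. We conclude by the theorem of Bourgain and Milman \cite{BM}, that $|D||D^{\circ}|\geq c^{N}\kappa_{N}^{2}$ with an absolute constant $c>0$.
\end{proof}

We have not tried to optimize the dependence on $K$, and we do not know whether $c(K)$ can be taken of the form $c^{K}$. Smoothness, however, cannot be dropped.

\subsection{Example 2}

Let $N=4$ and $K=2$, with the coordinates $(a,b)$ of Section 6. Let $U\subset\R^{6}$ be the subspace with coordinates $(a_{1},a_{2},b_{3})$, and let $\pi$, $\pi^{\prime}$ be the projections on $U$ and $U^{\perp}$. Each of these two subspaces is spanned by its simple vectors. For small $\varepsilon>0$ put
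\[
\Phi(\xi)=\max\Big\{\varepsilon|\xi|,\ \max_{\eta\in U\cap G_{2}}\langle\xi,\eta\rangle\Big\}\approx\varepsilon|\xi|+|\pi\xi|.
\]
This is a supremum of simple forms, so $\Phi^{\circ\circ}=\Phi$. We have $\Phi(\xi)\leq|\xi|$ everywhere and $\Phi(\xi)=\varepsilon|\xi|$ on $U^{\perp}$. Therefore $\Phi^{\circ}(\eta)\gtrsim|\eta|+|\pi^{\prime}\eta|/\varepsilon$. On $G_{2}$, a product of two spheres, the maps $\pi$ and $\pi^{\prime}$ are submersions along their zero sets. Hence
\[
v(\Phi)\lesssim\int_{\R^{3}}\frac{ds}{(\varepsilon+|s|)^{4}}\approx\varepsilon^{-1},\qquad v(\Phi^{\circ})\lesssim\int_{\R^{3}}\frac{ds}{(1+|s|/\varepsilon)^{4}}\approx\varepsilon^{3}.
\]
The volume product is $O(\varepsilon^{2})$. In particular, totally convex densities, unlike norms, cannot always be approximated by smooth totally convex ones, even within a fixed factor.

\section{Anisotropic surface energies.}

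A $C^{1}$ density defines an energy $\int_{\Sigma}\Phi(\theta_{\Sigma})$ on $K$-dimensional surfaces $\Sigma$, where $\theta_{\Sigma}$ is the unit tangent $K$-vector. Its first variation is governed by the $N\times N$ matrices $B(T_{\theta})$ given by
\[
\langle B(T_{\theta}),X\rangle=\frac{d}{dt}\Big|_{t=0}\Phi\big((I+tX)\theta\big).
\]
The \emph{atomic condition} requires that, for every probability $\nu$ on unoriented $K$-planes, $\int B\,d\nu$ has rank at least $K$, with equality only if $\nu$ is a Dirac mass. De Philippis, De Rosa and Ghiraldin \cite{DDG} proved that it is necessary and sufficient for Allard's rectifiability theorem to hold for this energy. It is known to imply polyconvexity \cite{DLY}; see \cite{JKL} for recent work. Theorem \ref{norm} restricts the global shape of such energies.

\begin{proposition}
If $\Phi$ satisfies the atomic condition, its energy is comparable, with constants depending only on $K$, with the $K$-dimensional Hausdorff measure of a norm on $\R^{N}$. Moreover there is an inner product $q$ with
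\[
|\xi|_{q}\leq\Phi(\xi)\leq C(K)\,N^{K/2}\,|\xi|_{q}.
\]
\end{proposition}

\begin{proof}
If the columns of $x$ span $T$, then $B(T)$ is a positive multiple of $F^{\prime}(x)x^{T}$. Suppose $F^{\prime}(x_{1})=F^{\prime}(x_{2})$. The two matrices $B$ have the same range, so their average has rank at most $K$. The atomic condition gives $x_{2}=x_{1}g$ for some $g\in GL_{K}$. Since $F^{\prime}(x_{1}g)=|\det g|^{p/K}F^{\prime}(x_{1})g^{-T}$ and $p>1$, we get $g=I$. So $F^{\prime}$ is injective, $F$ has a Legendre transform, and Theorem \ref{norm} applies. The Hausdorff measure of the norm with unit ball $D$ has density $\kappa_{K}/|D\cap T_{\theta}|$, which gives the first claim. The second follows from John's theorem applied to $D$.
\end{proof}

\end{document}
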